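# Augmented Spectral Confidence Sets for Functionals of Weakly Identified Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects identified through instruments or proxies are linear functionals of the solution to a conditional moment equation. When the instruments can be arbitrarily weak, Wald intervals for these effects fail, and so does inverting the score test. Smucler, Robins and Rotnitzky (2025) gave a conservative remedy for finitely valued variables and left the general construction open. We give one, using the *augmented operator* of Meunier et al. (2025). Appending the right-hand side of an equation to its operator adds exactly one weak direction. This lets us test all instruments at once with a one-dimensional Gaussian critical value. The resulting set has at least nominal coverage at every sample size, with no condition on the strength of the instruments and no bound on the size of the solution. At complete laws with a smooth dual solution, a closed-form version agrees to first order with the efficient Wald interval. For continuous variables we restrict the shape of the solution, and we show that some restriction is necessary.

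## 1. Introduction

We consider inference on a parameter of the form

$$\theta_0=\mathbb E[m(O,h_0)],\qquad \mathbb E[Y-h_0(X)\mid Z]=0, \tag{1}$$

where $m$ is known and linear in its second argument. The data are $n$ i.i.d. copies of a vector $O$ containing $(Y,X,Z)$, and $X$ and $Z$ may share covariates. Weighted averages of a nonparametric instrumental variable (IV) regression have this form (Newey and Powell, 2003). So does the average treatment effect in proximal causal inference (Miao et al., 2018). To measure the effect of a drug when frailty is unrecorded, for instance, one places a noisy marker of frailty in $X$ and another in $Z$. The analyst does not know how informative the markers are, and $h_0$ can grow without bound as they weaken.

Standard inference uses a second inverse problem. A *dual solution* is a function $q_0$ with $\mathbb E[q_0(Z)h(X)]=\mathbb E[m(O,h)]$ for all $h$. An oracle who knew both solutions would report

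$$\tilde\theta\pm \frac{z\sigma_0}{\sqrt n},\qquad \tilde\theta=\widehat{\mathbb E}\big[m(O,h_0)+q_0(Z)(Y-h_0(X))\big]. \tag{2}$$

Here $\widehat{\mathbb E}$ is the sample mean, $\sigma_0$ is the standard deviation of the summand, and $z$ is a normal quantile. This is the efficient interval when both solutions are unique (Severini and Tripathi, 2012; Cui et al., 2024).

Smucler et al. (2025) showed that feasible versions of (2) are not uniformly valid once the dependence between $X$ and $Z$ can be arbitrarily weak. Inverting the score test with estimated solutions also fails. They built a valid set for binary variables by a union bound, and noted that it extends to finite supports but is expected to be overly conservative. They left open the construction of uniformly valid sets for the general class (1), in particular for continuous variables.

Our construction starts from an idea of Meunier et al. (2025). They append the right-hand side of the equation to the operator as an extra column, so that the leading singular functions become relevant to the equation being solved. Their aim is point estimation. We use the other end of the augmented spectrum. The directions that the augmented operator nearly annihilates are those that the original operator nearly annihilates, together with one more. That extra direction exists however weak the instruments are, and it takes the place of $q_0$.

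**Contributions.**

1. We construct a confidence set for (1) with finite-sample coverage under arbitrarily weak dependence (Theorem 5.1). It needs no dual solution, no bound on $\|h_0\|$ and no sample splitting.
2. We show that this uniformity has no first-order cost. A closed-form interval containing the set matches (2) at every complete law with a smooth dual solution, and along sequences of weakening laws (Theorem 5.2). No source or link condition is used.
3. We describe the set when identification is poor. It shrinks under a restricted form of completeness (Theorem 5.3). For finite supports it excludes false values at the best possible order, whatever the instrument strength (Theorem 5.4). Proposition 5.5 shows that our restriction for continuous variables cannot simply be dropped.

**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the construction, Section 5 its guarantees, and Section 6 examples. The proofs are in the appendices.

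## 2. Related Work

**Pointwise inference.** Debiased estimators of (1) are asymptotically normal under conditions that limit ill-posedness (Kallus et al., 2021; Bennett et al., 2023; Olivas-Martinez and Rotnitzky, 2025; Shen et al., 2026). Their intervals are always bounded. They therefore cannot be uniformly valid in models where $\theta_0$ takes arbitrary values near an unidentified law (Gleser and Hwang, 1987; Dufour, 1997; Smucler et al., 2025). Recent work on neighbouring questions includes Graham and Rotnitzky (2026) on local inference and Wang et al. (2026) on simultaneous inference with weak proxies. Proposition 5.5 is an impossibility result of a familiar kind, and we claim no priority for it.

**Weak identification.** Test inversion goes back to Anderson and Rubin (1949), and Ma (2023) applies it to the local average treatment effect. Chaudhuri and Zivot (2011) and Andrews (2018) handle finite-dimensional nuisance parameters by combining a robust test with an efficient score, with an adjustment to the level. Our test has the same two ingredients. Widening a Wald interval according to measured instrument strength is the idea of the $tF$ procedure of Lee et al. (2022), which treats one regressor and one instrument.

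**Bounded nonparametric classes.** Inference without completeness is available over constrained classes of solutions (Santos, 2012; Chernozhukov et al., 2023). Feng et al. (2021) obtain finite-sample intervals for policy values over a known kernel ball, with width set by a concentration bound. A known ball excludes the diverging solutions produced by weak proxies. Finite-sample validity together with first-order efficiency was achieved for a bounded mean by Romano and Wolf (2000); see also Austern and Mackey (2022). Lemma A.2 is in that spirit.

**Augmented operators.** The operator $[\mathcal T\mid\delta r]$ and its use for outcome-aware features are due to Meunier et al. (2025). For matrices, appending the right-hand side is the basis of total least squares (Golub and Van Loan, 1980). We augment both the equation and its adjoint. To our knowledge, no earlier confidence set for (1) with continuous variables allows unbounded solutions and arbitrarily weak dependence while matching (2).

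## 3. Preliminaries

**Function Spaces.** Let $\mathcal H$ and $\mathcal Q$ be separable reproducing kernel Hilbert spaces of functions of $X$ and of $Z$, with measurable feature maps $\varphi$ and $\psi$. On a finite support we use indicator features, so that the space contains all functions. On a $d$-dimensional cube one may use a Sobolev space of order above $d/2$. We write $\|\cdot\|$ for Hilbert and operator norms and $\|f\|_n^2=\widehat{\mathbb E}f^2$. Inside expectations we omit the arguments of the feature maps.

**Assumption 1 (Boundedness).** We have $m(O,h)=\langle\mu(O),h\rangle$ for a known $\mu(O)\in\mathcal H$, and $|Y|$, $\|\varphi\|$, $\|\psi\|$ and $\|\mu\|$ are at most $1$.

This assumption is in force throughout. After rescaling, it covers bounded outcomes, bounded kernels and every $m$ with $|m(O,h)|\le C\|h\|_\infty$.

**The Model.** For $\mathcal K\subseteq\mathcal H$, let $\mathcal M(\mathcal K)$ be the set of pairs $(P,h_0)$ that satisfy the equation in (1) with $h_0\in\mathcal K$. The parameter need not be identified. Our main example is

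$$\mathcal K_R=\{h\in\mathcal H:\ \|h\|\le R(1+\|h\|_\nu)\},$$

where $\|\cdot\|_\nu$ is the $L_2$ norm for a known measure $\nu$ of mass at most one. This restricts the roughness of $h$ relative to its size, but not its size. If $X$ takes $k$ values, $\nu$ is uniform and $R=\sqrt k$, then $\mathcal K_R=\mathcal H$ and there is no restriction. The choice $\nu=0$ gives a ball.

**Operators.** Define

$$\mathcal T=\mathbb E[\psi\otimes\varphi]:\mathcal H\to\mathcal Q,\qquad r=\mathbb E[Y\psi],\qquad \alpha=\mathbb E[\mu].$$

Then $\mathcal Th_0=r$, and a dual solution in $\mathcal Q$ satisfies $\mathcal T^*q_0=\alpha$. A hat means that $P$ is replaced by the empirical law.

**Measuring Weakness.** The operators

$$F=(I+n\mathcal T^*\mathcal T)^{-1},\qquad G=(I+n\mathcal T\mathcal T^*)^{-1}$$

are soft projections onto the singular directions below the noise level $n^{-1/2}$. We measure how much of the features lies in those directions by

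$$\omega^2=\frac1n+\mathbb E\langle\psi,G\psi\rangle,\qquad \omega_X^2=\mathbb E\langle\varphi,F\varphi\rangle+\mathbb E\langle\mu,F\mu\rangle+\int\langle\varphi,F\varphi\rangle\,d\nu .$$

Both $\omega$ and $\hat\omega$ lie in $[n^{-1/2},\sqrt2]$.

## 4. Augmented Spectral Confidence Sets

We append the outcome to $\mathcal T$ as a column and the target as a row:

$$\mathcal B_\vartheta=\begin{pmatrix}\mathcal T& r\\ \alpha^*&\vartheta\end{pmatrix}:\mathcal H\times\mathbb R\to\mathcal Q\times\mathbb R,\qquad \mathcal A=[\,\mathcal T^*\mid\alpha\,]:\mathcal Q\times\mathbb R\to\mathcal H .$$

The first row of $\mathcal B_\vartheta$ is the augmented operator of Meunier et al. (2025), written in feature space with $\delta=1$. The operator $\mathcal A$ is its counterpart for the dual equation. With $u_0=(h_0,-1)$, equation (1) gives

$$\mathcal B_{\theta_0}u_0=0 .$$

This relation is homogeneous, so the size of $h_0$ plays no role in it.

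For $u=(h,a)$ and $v=(q,b)$, put

$$\ell_{u,v}(O)=q(Z)\big(h(X)+aY\big)+b\,m(O,h).$$

Then $\langle v,\widehat{\mathcal B}_\vartheta u\rangle=\widehat{\mathbb E}\ell_{u,v}+ab\vartheta$ and $|\ell_{u,v}|\le2\|u\|\|v\|$. For $a=b=-1$ this inner product is, up to sign, the usual doubly robust score. Let $\hat\sigma(u,v)=\|\ell_{u,v}-\widehat{\mathbb E}\ell_{u,v}\|_n$.

**Operator perspective.** Every $v$ provides a test of a candidate pair $(h,\vartheta)$. The efficient choice is the null vector $(q_0,-1)$ of $\mathcal A$, which may not exist and cannot be estimated uniformly. We therefore measure all directions in the norm

$$N(v)^2=\|v\|^2+n\|\mathcal Av\|^2 .$$

**Proposition 4.1 (Augmentation adds one direction).** Let $q_*=nG\mathcal T\alpha$ and $v_*=(q_*,-1)$. Every $v=(q,b)$ can be written as $v=-bv_*+(q',0)$, and

$$N(v)^2=b^2N(v_*)^2+\|G^{-1/2}q'\|^2 .$$

Since $\|q'(Z)\|_{L_2(P)}\le\omega\|G^{-1/2}q'\|$, the unit ball of $N$ lies within $L_2$ distance $\omega$ of a deterministic line segment. This holds for every law.

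The direction of the segment is an augmented spectral feature. Let $(q_i,b_i)$ be the right singular vectors of $\mathcal A$, with singular values $s_i$. Then

$$q_*=\frac{\sum_i w_ib_iq_i}{1-\sum_i w_ib_i^2},\qquad w_i=\frac{ns_i^2}{1+ns_i^2}. \tag{3}$$

With the hard weights $w_i=\mathbf 1\{i\le d\}$, this is the two-stage least squares solution on the features of Meunier et al., applied to the dual equation. With our soft weights it is also a Tikhonov solution.

**The confidence set.** Fix a level $\tau\in(0,1)$ and let $z=\Phi^{-1}(1-\tau/2)$. Set

$$t(x)=2\log\frac{80}{\tau x},\qquad K=\sup_{0<x\le\sqrt2}\sqrt x\;t(x)^2\big(15\tau^{-3/2}+(1+4z)t(x)\big).$$

The constant $K$ is finite and depends only on $\tau$. Call a pair $(h,\vartheta)\in\mathcal K\times\mathbb R$ *accepted* if $u=(h,-1)$ satisfies, for every $v\in\mathcal Q\times\mathbb R$,

$$\sqrt n\,|\langle v,\widehat{\mathcal B}_\vartheta u\rangle|\le z\,\hat\sigma(u,v)+K\|u\|\min\big\{\hat\omega^{1/2}\widehat N(v),\ \hat\omega^{-1/2}\|v\|\big\}. \tag{4}$$

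Our confidence set is

$$\mathcal C_n=\{\vartheta:\ (h,\vartheta)\text{ is accepted for some }h\in\mathcal K\}.$$

The first term in the minimum is negligible near the efficient direction when the instruments are strong. The second keeps the test informative when they are weak.

**A closed form.** Let $\hat q=n\widehat G\widehat{\mathcal T}\hat\alpha$ and $\hat h=n\widehat F\widehat{\mathcal T}^*\hat r$, and put $\hat v=(\hat q,-1)$ and $\hat u=(\hat h,-1)$. Define

$$\hat\theta=\langle\hat q,\hat r\rangle,\qquad \hat\gamma=(2z+K)\hat\omega^{1/2}+\hat\omega_X,\qquad \hat\rho=2(1+R+R\|\hat h\|).$$

If $R\hat\gamma>1/2$, set $\mathcal I_n=\mathbb R$. Otherwise let $\mathcal I_n$ be the interval

$$\hat\theta\pm\frac1{\sqrt n}\Big(z\,\hat\sigma(\hat u,\hat v)+\hat\rho\big[(2z+1)\hat\gamma\widehat N(\hat v)+\sqrt n\|\widehat{\mathcal A}\hat v\|\big]\Big). \tag{5}$$

It is computed by linear algebra on Gram matrices.

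**Proposition 4.2.** If $\mathcal K\subseteq\mathcal K_R$, then $\mathcal C_n\subseteq\mathcal I_n$ for every sample.

## 5. Analysis

We begin with coverage, which holds for any $\mathcal K$. Inner and outer probabilities are used where measurability is not automatic.

**Theorem 5.1 (Uniform validity).** For every $\mathcal K\subseteq\mathcal H$, every $n\ge1$ and every $(P,h_0)\in\mathcal M(\mathcal K)$,

$$P(\theta_0\in\mathcal C_n)\ge1-\tau .$$

By Proposition 4.2, the interval $\mathcal I_n$ has the same guarantee over $\mathcal M(\mathcal K_R)$. The remaining results bound the size of these sets.

**Inference in the "good" scenario.** Here the law may depend on $n$, while $R$ and $\tau$ are fixed.

**Theorem 5.2 (Efficiency).** Let $(P_n,h_0)\in\mathcal M(\mathcal K_R)$ have a dual solution $q_0\in\mathcal Q$, where $h_0$ and $q_0$ may depend on $n$. Put $v_0=(q_0,-1)$, and suppose that

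$$\bar\omega=\omega+\omega_X+\frac{\langle q_0,Gq_0\rangle^{1/2}}{\|v_0\|}\longrightarrow0 .$$

Then $\mathcal I_n$ is bounded with probability tending to one, and its endpoints are

$$\tilde\theta\pm\frac{z\sigma_0}{\sqrt n}+O_P\Big(\bar\omega^{1/2}\,\frac{\|u_0\|\|v_0\|}{\sqrt n}\Big).$$

The condition $\bar\omega\to0$ holds in each of the following cases.

- (a) The law and its solutions are fixed, and $\mathcal T$ and $\mathcal T^*$ are injective.
- (b) The spaces have the same finite dimension, and $\sqrt n\,\sigma_{\min}(\mathcal T)\to\infty$.

Suppose the variance is nondegenerate, meaning that $\sigma_0/(\|u_0\|\|v_0\|)$ stays bounded away from zero. Then $\mathcal I_n$ is first-order equivalent to the oracle interval (2), and its coverage tends to exactly $1-\tau$.

Case (a) follows from completeness in both directions when the two spaces are dense in $L_2$, consist of continuous functions, and the variables have full support. The singular values may decay at any speed. In case (b) the divergence may be arbitrarily slow.

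**Inference in the "bad" scenario.** We now drop injectivity and the dual solution.

**Theorem 5.3 (Size without completeness).** Let $\mathcal K\subseteq\mathcal K_R$ and fix $(P,h_0)\in\mathcal M(\mathcal K)$. Suppose that no $g\ne0$ satisfies both $\mathcal Tg=0$ and $\|g\|\le R\|g\|_\nu$. Then

$$\sup_{\vartheta\in\mathcal C_n}|\vartheta-\theta_0|=O_P(\varepsilon_n),\qquad \varepsilon_n^2=\min_{q\in\mathcal Q}\Big\{\frac{1+\|q\|^2}{n}+\|\mathcal T^*q-\alpha\|^2\Big\}.$$

A dual solution in $\mathcal Q$ gives $\varepsilon_n=O(n^{-1/2})$. A dual solution that is only square integrable gives $\varepsilon_n\to0$ when $\mathcal Q$ is dense in $L_2(Z)$, because $\|\mathcal T^*q-\alpha\|\le\|q-q_0\|_{L_2(Z)}$.

In finite dimensions, the smallest singular value of the augmented operator decides which values can be excluded.

**Theorem 5.4 (Detection boundary).** Let $\mathcal H$ and $\mathcal Q$ be finite dimensional, let $\mathcal K=\mathcal H$, and put $s(\vartheta)=\min_{\|u\|=1}\|\mathcal B_\vartheta u\|$.

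- (i) For $t\ge8$, with probability at least $1-e^{-t/2}$, the set $\mathcal C_n$ contains no $\vartheta$ with $\sqrt n\,s(\vartheta)>4z+2K^2+t$.
- (ii) Suppose the features are indicators and $\mu\equiv\alpha$ is a fixed unit vector. Suppose each value of $Z$ has probability at least $p$, and $\mathbb E[(h(X)+aY)^2\mid Z]\ge p\|(h,a)\|^2$ for all $(h,a)$. Then any set $\mathcal C'$ with coverage $1-\tau$ over $\mathcal M(\mathcal H)$ satisfies, for every $\vartheta$,
$$P(\vartheta\notin\mathcal C')\le\tau+12p^{-2}\sqrt n\,s(\vartheta).$$

The conditions in (ii) are positivity conditions. They allow $X$ and $Z$ to be independent.

**Why the shape of the solution is restricted.** For continuous variables, some restriction on $h_0$ is unavoidable.

**Proposition 5.5.** Let $(X,Z)$ have a continuous positive density on $[0,1]^2$ under $P$. Let $\mathcal H$ be the Sobolev space $H^1[0,1]$, and let $m(O,h)=\int wh$ with $w$ bounded and not almost everywhere zero. Suppose that either

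- (a) $\mathcal K=\mathcal H$, or
- (b) $\mathcal K=\mathcal K_R$, and some $g$ satisfies $\mathbb E[g(X)\mid Z]=0$, $\int wg=0$ and $\|g\|<R\|g\|_\nu$.

Let $\mathcal C'$ have coverage $1-\tau$ over the members of $\mathcal M(\mathcal K)$ that have a bounded dual solution. Then $P(\vartheta\in\mathcal C')\ge1-\tau$ for every $\vartheta\in\mathbb R$.

By (a), every valid set in the unrestricted model is uninformative, however strong the instrument is. By (b), the hypothesis of Theorem 5.3 is necessary in this example whenever $\theta_0$ is identified and $\mathcal Q$ is dense, apart from the boundary case $\|g\|=R\|g\|_\nu$.

## 6. Examples

**Causal parameters.** For the proximal average treatment effect, take $X=(W,A,L)$ and $Z=(V,A,L)$, with proxies $W,V$, treatment $A$ and covariates $L$. Then $\mu$ is proportional to $\varphi(W,1,L)-\varphi(W,0,L)$. For a weighted integral of an IV regression, $\mu=\int w\varphi$. For the IV effect of a binary treatment, $\mu$ is proportional to $\varphi(1,L)-\varphi(0,L)$, with or without covariates. These cover the four examples of Smucler et al. (2025). For finite supports and a bounded outcome, Theorem 5.1 covers their whole model and needs no positivity assumption.

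**Weak dependence with continuous variables.** Let $g(x)=\sqrt2\cos(\pi x)$, and let $\theta_0$ be a fixed nonzero multiple of $\int gh_0$. Give $(X,Z,Y)$ the density

$$1+\epsilon\,g(x')\big(g(x)+\lambda y\big)$$

at $(x,x',y)$, relative to the uniform law on $[0,1]^2\times\{\pm1\}$. For every $\lambda$ this is a density once $\epsilon$ is small, and $h_0=\lambda g$. If $R\ge\|g\|/\|g\|_\nu$, all these laws belong to $\mathcal M(\mathcal K_R)$. Every value of $\theta_0$ thus occurs arbitrarily close to independence. The model retains the obstruction found by Smucler et al., and no almost surely bounded interval is valid over it.

**Linear IV.** With linear kernels and bounded data, Theorems 5.1 and 5.2(b) give inference on one coefficient of a just-identified model with several endogenous regressors and arbitrary heteroskedasticity. With one regressor and $\alpha=1$, $s(\vartheta)$ is of order $|r-\mathcal T\vartheta|/\sqrt{1+\vartheta^2}$, as in the Anderson–Rubin test.

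## 7. Conclusion

Augmenting the operator reduces a test over all instruments to a test in one direction, up to an error that can be bounded from the data. This yields confidence sets for (1) that remain valid under arbitrarily weak dependence and match the efficient interval at regular laws.

Three limitations remain. The constant $K$ is explicit but too large for practical use, and we report no numerical experiments. For continuous variables, $\mathcal H$ and $R$ must be chosen in advance. In overidentified models we obtain the root-$n$ order but not the efficient constant.

## Impact Statement

This work is theoretical. Its guarantees protect against weak instruments and proxies, but not against invalid ones.

## Appendix A. Technical Tools

**Lemma A.1.** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in a separable Hilbert space with $\|\zeta\|\le M$, and let $s>0$.

1. $P(\sqrt n\|\widehat{\mathbb E}\zeta-\mathbb E\zeta\|>M+s)\le e^{-s^2/(2M^2)}$.
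2. If $\mathbb E\zeta=0$, then $P(\|\sum_i\zeta_i\|>s)\le2\exp\big(-s^2/(2n\mathbb E\|\zeta\|^2+2Ms/3)\big)$.
3. If $\zeta\in[0,1]$, then $P\big(\sqrt n\,|(\widehat{\mathbb E}\zeta)^{1/2}-(\mathbb E\zeta)^{1/2}|>s\big)\le2e^{-s^2}$.
4. If $\zeta$ is real with variance $\sigma^2>0$, the distribution function of the standardized sum differs from $\Phi$ by at most $\mathbb E|\zeta-\mathbb E\zeta|^3/(2\sigma^3\sqrt n)$.

*Proof.* Item 1 is the bounded differences inequality (McDiarmid, 1989), since the norm has mean at most $M$. Item 2 is Bernstein's inequality in Hilbert space (Pinelis, 1994). Item 4 is the Berry–Esseen theorem, whose constant is below $1/2$ (Shevtsova, 2011). For item 3, Chernoff's bound shows that a sum with mean $c$ falls beyond $a$ with probability at most $\exp(-[a\log(a/c)-a+c])$. The bracket is at least $(\sqrt a-\sqrt c)^2$, because $\log\sqrt{c/a}\le\sqrt{c/a}-1$. ∎

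The next lemma shows that a slightly wider Gaussian interval leaves some error probability unspent.

**Lemma A.2.** Let $|\ell|\le2$ have standard deviation $\sigma$, and put $S=\sqrt n(\widehat{\mathbb E}\ell-\mathbb E\ell)$. For $D=15\tau^{-3/2}$ and any deterministic $\omega\in[n^{-1/2},\sqrt2]$,

$$P(|S|>z\sigma+D\omega)\le\tau-\tau\omega/4 .$$

*Proof.* The case $\sigma=0$ is trivial. Otherwise put $x=\omega/\sigma\ge\omega/2$.

If $x>\tau/10$, Chebyshev's inequality bounds the probability by $(Dx)^{-2}\le\tau/2$, which suffices.

Suppose $x\le\tau/10$. The Berry–Esseen error in each tail is at most $2/(\sigma\sqrt n)\le2x$. The normal hazard rate exceeds $1/2$ on $[0,\infty)$, so the probability is at most $\tau e^{-Dx/2}+4x$. The convex function $\tau e^{-Dx/2}+5x$ is at most $\tau$ at $x=0$ and at $x=\tau/10$, and hence between them. The probability is therefore at most $\tau-x\le\tau-\tau\omega/4$. ∎

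**Lemma A.3 (Tilting).** Let $e=h(X)-Y$ and $c(Z)=\mathbb E[e\mid Z]/\mathbb E[e^2\mid Z]$. If $|c(Z)e|\le\eta\le1/2$, then $h$ solves the equation in (1) under a law $P'$ with $\mathrm{TV}(P'^n,P^n)\le\sqrt{2n}\,\eta$.

*Proof.* Take $dP'/dP$ proportional to $1-c(Z)e$. Then $\mathbb E[(1-c(Z)e)e\mid Z]=0$, so $h$ is a solution. The normalizing constant is at least $1/2$, which gives $\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le4\eta^2$. Apply Pinsker's inequality to the product laws. ∎

## Appendix B. Omitted Proofs

### B.1. Proof of Proposition 4.1

The function $N((q,-1))^2=1+\|q\|^2+n\|\mathcal T^*q-\alpha\|^2$ is minimized at $q_*$. Hence $v_*$ is orthogonal to $\mathcal Q\times\{0\}$ in the inner product that defines $N$. Take $q'=q+bq_*$ and note that $N((q',0))^2=\|G^{-1/2}q'\|^2$. The claim is then Pythagoras' identity. ∎

The same orthogonality shows that $v_*$ is proportional to $(I+n\mathcal A^*\mathcal A)^{-1}(0,1)=(0,1)-\sum_iw_ib_i(q_i,b_i)$, which gives (3). The proof also applies to $\widehat{\mathcal A}$, with minimizer $\hat v$, and to $[\widehat{\mathcal T}\mid\hat r]$, with minimizer $\hat u$.

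### B.2. Proof of Proposition 4.2

Assume $R\hat\gamma\le1/2$, and let $(h,\vartheta)$ be accepted. Put $\kappa=(2z+K)\hat\omega^{1/2}$.

For $v=(q,0)$ we have $\widehat N(v)=\|\widehat G^{-1/2}q\|$ and $\|q(Z)\|_n\le\hat\omega\widehat N(v)$. Thus

$$\hat\sigma(u,v)\le\sqrt2\,\hat\omega\|u\|\widehat N(v)\le2\hat\omega^{1/2}\|u\|\widehat N(v).$$

Taking the supremum over $q$ in (4) gives $\sqrt n\|\widehat G^{1/2}(\widehat{\mathcal T}h-\hat r)\|\le\kappa\|u\|$.

Since $n\widehat{\mathcal T}^*\widehat G\widehat{\mathcal T}=I-\widehat F$ and $\hat h=n\widehat{\mathcal T}^*\widehat G\hat r$,

$$h-\hat h=\widehat Fh+n\widehat{\mathcal T}^*\widehat G(\widehat{\mathcal T}h-\hat r).$$

The last term has norm at most $\kappa\|u\|$, because $\|\sqrt n\,\widehat{\mathcal T}^*\widehat G^{1/2}\|\le1$. As $\widehat F^2\preceq\widehat F$, every $f$ with $\|f\|\le1$ satisfies

$$|\langle f,h-\hat h\rangle|\le\big(\kappa+\langle f,\widehat Ff\rangle^{1/2}\big)\|u\|.$$

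Apply this to $f=\varphi$ and $f=\mu$ and average. Each of $\|h-\hat h\|_\nu$, $\|(h-\hat h)(X)\|_n$ and $\|m(O,h-\hat h)\|_n$ is then at most $\hat\gamma\|u\|$.

The first bound and $h\in\mathcal K_R$ give $\|u\|\le1+R+R\|\hat h\|+R\hat\gamma\|u\|$, so $\|u\|\le\hat\rho$. The other two give

$$\hat\sigma(u,\hat v)\le\hat\sigma(\hat u,\hat v)+(1+\|\hat q\|)\hat\gamma\hat\rho\le\hat\sigma(\hat u,\hat v)+2\hat\gamma\hat\rho\widehat N(\hat v).$$

Finally, for any $h$ and $\vartheta$,

$$\langle\hat v,\widehat{\mathcal B}_\vartheta u\rangle=\vartheta-\hat\theta+\langle\widehat{\mathcal A}\hat v,h\rangle. \tag{6}$$

Use (4) at $v=\hat v$, where its last term is at most $\hat\gamma\hat\rho\widehat N(\hat v)$. This places $\vartheta$ in the interval (5). ∎

## Appendix C. Statistical Analysis

Fix $(P,h_0)\in\mathcal M(\mathcal K)$. The noise $\mathcal E=\sqrt n(\widehat{\mathcal B}_\vartheta-\mathcal B_\vartheta)$ does not depend on $\vartheta$. Put

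$$\bar u=\frac{u_0}{\|u_0\|},\qquad \bar v=\frac{v_*}{N(v_*)},\qquad e=\frac{h_0(X)-Y}{\|u_0\|},\qquad \xi=\sqrt n\,\widehat{\mathbb E}[e\psi].$$

Then $|e|\le\sqrt2$ and $\mathbb E[e\mid Z]=0$. The function $\ell_*=\ell_{\bar u,\bar v}$ is nonrandom and bounded by $2$. Let $\sigma_*$ be its standard deviation.

**Lemma C.1.** For $t\ge8$ there is an event $\Omega_t$, of probability at least $1-7e^{-t/2}$, on which:

1. $\|\mathcal E\|\le t-1$;
2. $N/t\le\widehat N\le tN$, $\ t^{-2}G\preceq\widehat G\preceq t^2G$, and $\widehat F\preceq t^2F$;
3. $\widehat{\mathbb E}\langle\psi,G\psi\rangle\le t^2\omega^2$ and $\omega/t^2\le\hat\omega\le t^2\omega$;
4. $\|G^{1/2}\xi\|\le t\omega$;
5. $|\hat\sigma(\bar u,\bar v)-\sigma_*|\le2t/\sqrt n$.

*Proof.* *Item 1.* The operator $\widehat{\mathcal B}_0$ is an average of i.i.d. operators with Hilbert–Schmidt norm at most $\sqrt3$. By Lemma A.1(1), item 1 fails with probability at most $e^{-(t-1-\sqrt3)^2/6}\le e^{-t/2}$.

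*Item 2.* By item 1,
$$|\widehat N(v)-N(v)|\le(t-1)\|v\|\le(t-1)\min\{N(v),\widehat N(v)\}.$$
This gives the first claim. Restricting to $b=0$ compares $\widehat G^{-1}$ with $G^{-1}$, and inversion reverses the operator order. The same argument applies to $\|h\|^2+n\|\mathcal Th\|^2=\langle h,F^{-1}h\rangle$.

*Item 3.* Let $\tilde\omega^2=1/n+\widehat{\mathbb E}\langle\psi,G\psi\rangle$. By Lemma A.1(3), $|\tilde\omega-\omega|\le(t-1)/\sqrt n$ except with probability $2e^{-(t-1)^2}$. Both numbers are at least $n^{-1/2}$, so their ratio lies in $[1/t,t]$. By item 2, so does $\hat\omega/\tilde\omega$.

*Item 4.* The vectors $eG^{1/2}\psi$ are centred, have norm at most $\sqrt2$, and have second moment at most $2\omega^2$. Apply Lemma A.1(2) with $s=t\sqrt n\,\omega$. Since $\sqrt n\,\omega\ge1$, the failure probability is at most $2e^{-t^2/(4+t)}$.

*Item 5.* Apply Lemma A.1(3) to $(\ell_*-\mathbb E\ell_*)^2/16$ with $s=t/4$. Except with probability $2e^{-t^2/16}$, the norm $\|\ell_*-\mathbb E\ell_*\|_n$ is within $t/\sqrt n$ of $\sigma_*$. It differs from $\hat\sigma(\bar u,\bar v)$ by at most $|\widehat{\mathbb E}\ell_*-\mathbb E\ell_*|\le\|\mathcal E\|/\sqrt n$.

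Each of the last three failure probabilities is at most $2e^{-t/2}$. ∎

### C.1. Proof of Theorem 5.1

Take $t=t(\omega)$, which is deterministic and at least $8$. Let $S=\langle\bar v,\mathcal E\bar u\rangle=\sqrt n(\widehat{\mathbb E}\ell_*-\mathbb E\ell_*)$. By Lemmas A.2 and C.1, the event

$$\Omega_t\cap\{|S|\le z\sigma_*+D\omega\}$$

fails with probability at most $\tau-\tau\omega/4+7\tau\omega/80\le\tau$. We show that $(h_0,\theta_0)$ is accepted on this event. Since (4) is homogeneous in $u$, we may work with $\bar u$. Note that $\sqrt n\,\widehat{\mathcal B}_{\theta_0}\bar u=\mathcal E\bar u$.

By Proposition 4.1, any $v$ equals $\lambda\bar v+(q',0)$ with $|\lambda|\le N(v)$ and $\|G^{-1/2}q'\|\le N(v)$. Item 4 gives

$$|\langle v,\mathcal E\bar u\rangle|=|\lambda S+\langle q',\xi\rangle|\le z|\lambda|\sigma_*+(D+t)\,\omega N(v).$$

The map $v\mapsto\hat\sigma(\bar u,v)$ is a seminorm. Items 3 and 5, together with $n^{-1/2}\le\omega$, give

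$$\hat\sigma(\bar u,v)\ge|\lambda|\hat\sigma(\bar u,\bar v)-\|e\,q'(Z)\|_n\ge|\lambda|\sigma_*-(2+\sqrt2)\,t\omega N(v).$$

Combining the two displays,

$$|\langle v,\mathcal E\bar u\rangle|\le z\hat\sigma(\bar u,v)+\big(D+(1+4z)t\big)\,\omega N(v).$$

By items 2 and 3, $\omega N(v)\le t^2\omega^{1/2}\hat\omega^{1/2}\widehat N(v)$. The definition of $K$ then bounds the last term by $K\hat\omega^{1/2}\widehat N(v)$.

For the other term in the minimum, items 1 and 3 give

$$|\langle v,\mathcal E\bar u\rangle|\le t\|v\|\le t^2\omega^{1/2}\hat\omega^{-1/2}\|v\|\le K\hat\omega^{-1/2}\|v\|.$$

Hence (4) holds for every $v$. ∎

### C.2. Proof of Theorem 5.2

We work on $\Omega_t$ for a large fixed $t$. Lemma C.1 and Markov's inequality give $\hat\omega=O_P(\omega)$ and $\hat\omega_X=O_P(\omega_X)$. So $\hat\gamma=O_P(\bar\omega^{1/2})$, and $\mathcal I_n$ is given by (5) with probability tending to one.

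*Step 1: size of the empirical solutions.* Apply the empirical forms of Proposition 4.1 to $v_0$ and $u_0$. Since $\mathcal Av_0=0$ and $\mathcal Th_0=r$,

$$\begin{aligned}\widehat N(\hat v)^2+\|\widehat G^{-1/2}(\hat q-q_0)\|^2&=\widehat N(v_0)^2\le t^2\|v_0\|^2,\\ \|\hat u\|^2+\|\widehat F^{-1/2}(\hat h-h_0)\|^2&\le\|u_0\|^2+n\|\widehat{\mathcal T}h_0-\hat r\|^2\le t^2\|u_0\|^2.\end{aligned} \tag{7}$$

In particular $\hat\rho=O_P(\|u_0\|)$ and $\widehat N(\hat v)=O_P(\|v_0\|)$.

*Step 2: the dual residual.* Let $\zeta=\sqrt n\,\widehat{\mathcal A}v_0=\sqrt n\,\widehat{\mathbb E}[q_0(Z)\varphi-\mu]$. Its summands are centred, so $\mathbb E\|F^{1/2}\zeta\|^2\le\omega_X^2\|v_0\|^2$. We have $\widehat{\mathcal A}\hat v=-\widehat F\hat\alpha$ and $\hat\alpha=\widehat{\mathcal T}^*q_0-\zeta/\sqrt n$. Therefore

$$\sqrt n\,\widehat{\mathcal A}\hat v=\widehat F\zeta-\sqrt n\,\widehat{\mathcal T}^*\widehat Gq_0 .$$

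The first term has norm at most $t\|F^{1/2}\zeta\|$. The second has norm at most $\|\widehat G^{1/2}q_0\|\le t\langle q_0,Gq_0\rangle^{1/2}$. Hence $\sqrt n\|\widehat{\mathcal A}\hat v\|=O_P(\bar\omega\|v_0\|)$. With Step 1, the term $\hat\rho[\cdots]$ in (5) is $O_P(\bar\omega^{1/2}\|u_0\|\|v_0\|)$.

*Step 3: the centre.* By the definition of $\tilde\theta$, we have $\langle v_0,\widehat{\mathcal B}_{\tilde\theta}u_0\rangle=0$. Subtracting this from (6) at $(h_0,\tilde\theta)$ gives

$$\sqrt n(\tilde\theta-\hat\theta)=\|u_0\|\langle\hat q-q_0,\xi\rangle-\sqrt n\langle\widehat{\mathcal A}\hat v,h_0\rangle .$$

Now $\|\widehat G^{1/2}\xi\|\le t^2\omega$. By (7) and Step 2, both terms are $O_P(\bar\omega\|u_0\|\|v_0\|)$.

*Step 4: the variance.* With $g=\hat h-h_0$,

$$\ell_{\hat u,\hat v}-\ell_{u_0,v_0}=\hat q(Z)g(X)-m(O,g)+(\hat q-q_0)(Z)\,(h_0(X)-Y).$$

By Cauchy–Schwarz, $\|g(X)\|_n$ and $\|m(O,g)\|_n$ are at most $\hat\omega_X\|\widehat F^{-1/2}g\|$. Likewise $\|(\hat q-q_0)(Z)\|_n\le\hat\omega\|\widehat G^{-1/2}(\hat q-q_0)\|$. So (7) gives

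$$|\hat\sigma(\hat u,\hat v)-\hat\sigma(u_0,v_0)|=O_P(\bar\omega\|u_0\|\|v_0\|).$$

The argument for item 5 of Lemma C.1 gives $|\hat\sigma(u_0,v_0)-\sigma_0|=O_P(\|u_0\|\|v_0\|/\sqrt n)$. Since $n^{-1/2}\le\bar\omega$, Steps 2–4 prove the expansion.

In case (a), $F$ and $G$ converge strongly to zero by the spectral theorem, and dominated convergence gives $\bar\omega\to0$. In case (b), both have norm $(1+n\sigma_{\min}(\mathcal T)^2)^{-1}\to0$. ∎

### C.3. Proof of Theorem 5.3

We first claim that there is $\eta\in(0,1]$ such that $\|\mathcal Th\|\ge\eta\|h\|$ for all $h\in\mathcal K_R$ with $\|h\|\ge1/\eta$. If not, there are $h_j\in\mathcal K_R$ with $\|h_j\|\to\infty$ such that $g_j=h_j/\|h_j\|$ satisfies $\mathcal Tg_j\to0$. Pass to a weak limit $g$, so that $\mathcal Tg=0$ and $\|g\|\le1$. Weak convergence in $\mathcal H$ implies bounded pointwise convergence, and hence convergence in $L_2(\nu)$. From $1\le R(1/\|h_j\|+\|g_j\|_\nu)$ we get $R\|g\|_\nu\ge1\ge\|g\|$. This contradicts the hypothesis.

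Let $(h,\vartheta)$ be accepted. Taking $v=(q,0)$ in (4) and using $\hat\omega^{-1/2}\le n^{1/4}$ gives

$$\|\mathcal Th\|\le1+n^{-1/2}\big(2z+Kn^{1/4}+\|\mathcal E\|\big)\|u\|.$$

By the claim, with probability tending to one, every accepted $h$ has $\|h\|\le2/\eta$.

Now use (4) at $v=v_*$. We have $\langle v_*,\mathcal B_\vartheta u\rangle=\vartheta-\theta_0+\langle\mathcal Av_*,h-h_0\rangle$ and $\widehat N(v_*)\le(1+\|\mathcal E\|)N(v_*)$. Therefore

$$\sqrt n\,|\vartheta-\theta_0|\le N(v_*)\Big(\|h-h_0\|+\|u\|\big[\|\mathcal E\|+2z+2K(1+\|\mathcal E\|)\big]\Big).$$

The result follows from $N(v_*)=\sqrt n\,\varepsilon_n$ and $\|\mathcal E\|=O_P(1)$. ∎

### C.4. Proof of Theorem 5.4

*(i)* Let $(h,\vartheta)$ be accepted. If $K\hat\omega^{1/2}>1/2$, the second term in the minimum gives $\sqrt n\|\widehat{\mathcal B}_\vartheta u\|\le(2z+2K^2)\|u\|$. Otherwise the first term gives, for all $v$,

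$$\sqrt n\,|\langle v,\widehat{\mathcal B}_\vartheta u\rangle|\le\|u\|\Big((2z+\tfrac12)\|v\|+\tfrac12\sqrt n\|\widehat{\mathcal A}v\|\Big).$$

The right side is the support function of the compact convex set

$$\big\{y+\sqrt n\,\widehat{\mathcal A}^*g:\ \|y\|\le(2z+\tfrac12)\|u\|,\ \|g\|\le\tfrac12\|u\|\big\}.$$

So $\sqrt n\,\widehat{\mathcal B}_\vartheta u=y+\sqrt n\,\widehat{\mathcal A}^*g$ for some such $y$ and $g$. Since $\widehat{\mathcal A}^*g=\widehat{\mathcal B}_\vartheta(g,0)$, the vector $u'=u-(g,0)$ satisfies $\|u'\|\ge\|u\|/2$ and $\sqrt n\|\widehat{\mathcal B}_\vartheta u'\|\le(4z+1)\|u'\|$.

In both cases $\sqrt n\,s(\vartheta)\le4z+1+2K^2+\|\mathcal E\|$. As shown in Lemma C.1, $\|\mathcal E\|\le t-1$ with probability at least $1-e^{-t/2}$.

*(ii)* It suffices to prove the bound with any $s>s(\vartheta)$ in place of $s(\vartheta)$. We may assume $12s\le p^2$, since otherwise the bound exceeds one. Vectors with a nonzero last coordinate are dense, so some $u=(h,-1)$ has $\|\mathcal B_\vartheta u\|\le s\|u\|$.

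Put $h'=h+(\vartheta-\langle\alpha,h\rangle)\alpha$ and $u'=(h',-1)$. Then $\langle\alpha,h'\rangle=\vartheta$ and $\|h'-h\|\le s\|u\|$. It follows that

$$\|\mathcal Th'-r\|\le2s\|u\|\le4s\|u'\|.$$

The residual $e=h'(X)-Y$ thus satisfies $|\mathbb E[e\mid Z]|\le4s\|u'\|/p$. It also satisfies $\mathbb E[e^2\mid Z]\ge p\|u'\|^2$ and $|e|\le\sqrt2\|u'\|$. Lemma A.3 applies with $\eta=6s/p^2\le1/2$. It gives $(P',h')\in\mathcal M(\mathcal H)$ with parameter $\vartheta$ and $\mathrm{TV}(P'^n,P^n)\le12\sqrt n\,s/p^2$. Coverage under $P'$ yields the claim. ∎

### C.5. Proof of Proposition 5.5

Choose $f\in\mathcal H$ with $\int wf=1$. In case (b), let $g_j=g$ for all $j$. In case (a), let

$$g_j=c_j-\Big(\int wc_j\Big)f,\qquad c_j(x)=\cos(2\pi k_jx).$$

The conditional densities of $X$ given $Z$ form a compact subset of $C[0,1]$. By the Riemann–Lebesgue lemma, we can therefore take $k_j\to\infty$ so fast that $\|\mathbb E[g_j(X)\mid Z]\|_\infty\le1/j$.

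In both cases put $h_j=\vartheta f+jg_j$. Then $\int wh_j=\vartheta$, and $h_j\in\mathcal K$ for large $j$. The residual $e=h_j(X)-Y$ has $\|e\|_\infty=O(j)$ and $\|\mathbb E[e\mid Z]\|_\infty=O(1)$. The conditional densities are bounded below, so $\mathbb E[e^2\mid Z]\ge cj^2$ for some $c>0$ and all large $j$. Lemma A.3 gives laws $P_j$ under which $h_j$ is a solution, with $\mathrm{TV}(P_j^n,P^n)\to0$ for fixed $n$.

It remains to supply a dual solution. For large $j$, the function $h_j$ takes both signs. So some density $p_1$, bounded above and away from zero, satisfies $\int h_jp_1=0$. For small $\epsilon>0$, the density $p_2\propto p_1+\epsilon w$ satisfies $|\int h_jp_2|<1$.

Choose two short disjoint intervals $J_1$ and $J_2$. For $Z\in J_i$, replace the conditional law under $P_j$ by one in which $X\sim p_i$ and $Y\in[-1,1]$ is independent of $X$ with mean $\int h_jp_i$. Then $h_j$ is still a solution. Since $w$ is a linear combination of $p_1$ and $p_2$, a linear combination of the indicators of $J_1$ and $J_2$ is a dual solution.

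This modification is arbitrarily small in total variation. Coverage under the modified laws, followed by $j\to\infty$, gives $P(\vartheta\in\mathcal C')\ge1-\tau$. ∎
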